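\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Cone}[1]{\|#1\|_{C^1}}

\title{Converse Theorems for Barrier Certificates\\ under $C^1$-Small and Structured Model Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a $C^1$ ordinary differential equation on $\R^n$ whose safe set is bounded and whose initial and unsafe sets have disjoint closures. It is known to have a barrier certificate if it stays safe under all small time-varying disturbances. We prove that it suffices to stay safe under time-invariant model errors that are small together with their first derivatives. Nothing is assumed about equilibria or periodic orbits. If safety also tolerates a small enlargement of the initial and unsafe sets, then the errors may be confined to prescribed input channels, provided that these control the linearization along every complete trajectory in the closure of the safe set. For a mechanical system, errors in the forces are then enough.
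\end{abstract}

\section{Introduction}

A barrier certificate~\cite{PJ} shows that a dynamical system is safe by exhibiting a hypersurface between the initial and the unsafe states that trajectories can cross in only one direction. Converse theorems describe which systems have such a proof. The general ones ask the system to withstand an adversary who may push the state in any direction, and differently each time the state comes back to the same place. We show that, for a bounded safe set, a much more restricted adversary already decides whether a certificate exists. This adversary must commit to a single model error $h(x)$ that is small in the $C^1$ norm. Under a controllability condition, and with some tolerance in the initial and unsafe sets, the error can also be restricted to given input channels.

Prajna and Rantzer~\cite{PR} obtained a converse theorem under a condition of Slater type. Wisniewski and Sloth~\cite{WS} brought in robustness and treated Morse--Smale vector fields. Ratschan~\cite{Ra} covered all smooth vector fields with a bounded safe set, assuming safety under arbitrary small disturbances. Under hypotheses of the same kind, Liu~\cite{Liu} constructed certificates from Lyapunov functions, and Maghenem and Ghanbarpour~\cite{MG} treated differential inclusions and unbounded safe sets.

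To weaken this hypothesis, we have to turn a disturbed trajectory into an exact trajectory of a $C^1$-close vector field. This is the subject of the closing and connecting lemmas of Pugh~\cite{Pugh}, Hayashi~\cite{Hay}, and Bonatti and Crovisier~\cite{BC}. The last of these is the closest earlier work. It assumes that all periodic orbits are hyperbolic. Its version for flows~\cite[Lemma~3.9]{GY} assumes the same of the equilibria, and for such vector fields it essentially yields Theorem~\ref{thm:full} below. For diffeomorphisms, hyperbolicity has been relaxed to non-resonance conditions~\cite{ABC,Cr}. These lemmas are free to perturb every component of the system. We allow arbitrary sets of degenerate equilibria and periodic orbits, and perturbations that enter through as little as one scalar channel.

\section{Problem Definition}

We write $|\cdot|$ for the Euclidean norm, $X^\delta$ for the open $\delta$-neighborhood of a set $X$, and $\Cone h=\max\{\sup|h|,\sup\|Dh\|\}$.

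\begin{definition}
A \emph{safety verification problem} $(f,I,U)$ consists of a $C^1$ vector field $f$ on $\R^n$ and sets $I,U\subseteq\R^n$. It is \emph{safe} if no solution of $\dot x=f(x)$ leads from $I$ to $U$. We put $S=\cl(\R^n\setminus U)$.
\end{definition}

\begin{definition}
A \emph{barrier certificate} is a $C^\infty$ function $\beta:\R^n\to\R$ such that
\begin{itemize}
\item $\beta>0$ on $\cl I$ and $\beta<0$ on $\cl U$, and
\item $\nabla\beta(x)\cdot f(x)>0$ whenever $\beta(x)=0$.
\end{itemize}
\end{definition}

Such a function is also a barrier certificate in the sense of~\cite{Ra}. The notion of robustness used there is the following.

\begin{definition}
An \emph{$\varepsilon$-solution} is an absolutely continuous curve with $|\dot x-f(x)|\le\varepsilon$ almost everywhere. The problem is \emph{robustly safe} if, for some $\varepsilon>0$, no $\varepsilon$-solution leads from $I$ to $U$.
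\end{definition}

We compare it with two notions that involve only autonomous differential equations.

\begin{definition}
The problem is \emph{$C^1$-robustly safe} if there is a $\delta>0$ such that $(f+h,I,U)$ is safe for every $C^1$ vector field $h$ with $\Cone h\le\delta$. If $f$ is $C^\infty$, we require this only for $h$ of class $C^\infty$.
\end{definition}

\begin{definition}
Let $G:\R^n\to\R^{n\times m}$ be $C^1$. The problem is \emph{$G$-robustly safe} if there is a $\delta>0$ such that $(f+Gh,I^\delta,U^\delta)$ is safe for every $C^\infty$ map $h:\R^n\to\R^m$ with $\Cone h\le\delta$.
\end{definition}

\begin{definition}
An \emph{adjoint solution} along a solution $x(t)$ of $\dot x=f(x)$ is a solution of $\dot p=-Df(x(t))^Tp$. The pair $(f,G)$ is \emph{linearly controllable on $S$} if, along every solution $x:\R\to S$, the only adjoint solution with $G(x(t))^Tp(t)=0$ for all $t\in\R$ is $p=0$.
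\end{definition}

A certificate proves safety in all of these senses.

\begin{property}\label{prop:sound}
If $S$ is bounded and there is a barrier certificate, then the problem is robustly safe, $C^1$-robustly safe, and $G$-robustly safe for every $G$.
\end{property}

Indeed, $\{\beta\ge0\}$ is compact. So for small $\varepsilon$, the function $\beta$ is positive on $I^\varepsilon$, negative on $U^\varepsilon$, and increasing along $\varepsilon$-solutions near its zero set.

The main theorem of~\cite{Ra} is the implication (b)$\Rightarrow$(c) below, for smooth $f$. Our first result reaches the same conclusion from (a).

\begin{theorem}\label{thm:full}
Let $S$ be bounded and $\cl I\cap\cl U=\emptyset$. The following are equivalent:
\begin{itemize}
\item[(a)] $(f,I,U)$ is $C^1$-robustly safe;
\item[(b)] $(f,I,U)$ is robustly safe;
\item[(c)] $(f,I,U)$ has a barrier certificate.
\end{itemize}
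\end{theorem}

We derive it from our main result, which restricts the errors further.

\begin{theorem}\label{thm:struct}
Let $S$ be bounded and let $(f,G)$ be linearly controllable on $S$. Then $(f,I,U)$ has a barrier certificate if and only if it is $G$-robustly safe.
\end{theorem}

The controllability condition holds automatically in the following cases.
\begin{itemize}
\item The system is $y^{(k)}=F(y,\dot y,\dots,y^{(k-1)})$ with $y\in\R^m$, and only $F$ is perturbed. If the last block of an adjoint solution vanishes identically, then so do the others, one after the other. This covers mechanical systems with exact kinematics and uncertain forces. For a scalar equation of any order, the error is one scalar function.
\item $G=\chi\,\Id$, where the scalar function $\chi$ is nonzero somewhere on each complete trajectory in $S$. Thus the errors can be confined to any open set that meets all these trajectories.
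\end{itemize}
The condition cannot simply be omitted. Take $f=(-x_1,0)$, $G=(1,0)^T$, $I=\{0\}$ and $U=\{|x|\ge1\}$. This problem is $G$-robustly safe, but a certificate would have to vanish at one of the equilibria $(0,x_2)$.

Section~\ref{sec:prelim} states the connecting result behind both theorems and collects tools. Sections~\ref{sec:near} and~\ref{sec:away} prove that result, and Section~\ref{sec:converse} deduces the theorems.

\section{Preliminaries}\label{sec:prelim}

We write $\varphi_t$ for the flow of the vector field under discussion. In Sections~\ref{sec:prelim}--\ref{sec:away} we assume that $f$ vanishes and $G$ is constant outside a compact set. We also assume that, for some $c>0$,
\begin{equation}\label{eq:gram}
\int_0^1|G(\varphi_tx)^Tp(t)|^2\,dt\ge c\,|p(0)|^2
\end{equation}
for all $x\in\R^n$ and all adjoint solutions along the $f$-orbit of $x$. Section~\ref{sec:converse} reduces the theorems to this setting. We let $L$ be a Lipschitz constant common to all $g$ with $\Cone{g-f}\le1$. The letters $C$ and $c$ denote positive constants that may change from line to line.

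\begin{proposition}\label{prop:connect}
Let $x_*,y_*\in\R^n$. Assume that some bounded set contains, for every $\varepsilon>0$, an $\varepsilon$-solution from $\{x_*\}^\varepsilon$ to $\{y_*\}^\varepsilon$. Then for every $\delta>0$ there is a $C^\infty$ map $h$ with $\Cone h\le\delta$ such that a solution of $\dot x=f(x)+G(x)h(x)$ leads from $\{x_*\}^\delta$ to $\{y_*\}^\delta$.
\end{proposition}

A \emph{path} of a vector field $g$ is a pair $(\gamma,u)$ on a compact interval with $\dot\gamma=g(\gamma)+G(\gamma)u$. We call $u$ its \emph{input}. Our aim is a path with small input and
\begin{equation}\label{eq:lip}
|u(t)-u(s)|\le\delta\,|\gamma(t)-\gamma(s)|.
\end{equation}
Suppose that \eqref{eq:lip} holds on some set of times. By Kirszbraun's extension theorem, followed by projection onto a ball, we then have $u=h(\gamma)$ at those times, for a $\delta$-Lipschitz map $h:\R^n\to\R^m$ with $\sup|h|\le\sup|u|$. Mollifying $h$ preserves both bounds and moves any given finite trajectory arbitrarily little.

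The next two lemmas are standard uses of controllability Gramians.

\begin{lemma}\label{lem:steer}
There are $C_0,\eta_0>0$ with the following property. Let $\Cone{g-f}\le\eta_0$, and let $(\gamma,u)$ be a path of $g$ on $[0,1]$ with $\int|u|\le\eta_0$. Let $x$ and $y$ be within $\rho\le\eta_0$ of $\gamma(0)$ and $\gamma(1)$, respectively. Then there is a $C^1$ function $w$ with $w(0)=w(1)=0$ and $|w|+|\dot w|\le C_0\rho$ such that the path from $x$ with input $u+w$ ends at $y$ and stays within $C_0\rho$ of $\gamma$.
\end{lemma}

\begin{proof}
Using the flow of $f$, put $X(t)=D\varphi_t(\gamma(0))$ and $B(t)=G(\varphi_t\gamma(0))$. Take $w=t(1-t)B^TX^{-T}d$ with $d\in\R^n$. For $d=0$ the endpoint is within $C\rho$ of $y$. If $\eta_0$ and $|d|$ are small, the derivative of the endpoint with respect to $d$ is uniformly close to
\[X(1)\int_0^1t(1-t)X^{-1}BB^TX^{-T}dt.\]
By \eqref{eq:gram}, this matrix has a uniformly bounded inverse. The contraction principle gives a suitable $d$ with $|d|\le C\rho$.
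\end{proof}

\begin{lemma}\label{lem:track}
There is a smooth $K:\R^n\to\R^{m\times n}$, constant outside a compact set, such that $\dot z=(Df-GK)z$ is exponentially stable along all orbits of $f$, with uniform constants. Let $(\gamma,u)$ be a path of $f$ for which $\int|u|$ is sufficiently small on every unit interval. Then its \emph{tracker}, the path $(\gamma_1,u_1)$ with $\gamma_1(0)=\gamma(0)$ and $u_1=K(\gamma)(\gamma-\gamma_1)$, satisfies
\[|\gamma(t)-\gamma_1(t)|\le C\int_0^te^{-c(t-s)}|u(s)|\,ds.\]
\end{lemma}

\begin{proof}
For $\kappa>2L$ let
\[W(x)=\int_0^\infty e^{-\kappa t}D\varphi_t(x)^{-1}(GG^T)(\varphi_tx)D\varphi_t(x)^{-T}dt.\]
This matrix is continuous in $x$, uniformly positive definite, and constant outside a compact set. Along orbits, $\dot W=Df\,W+WDf^T+\kappa W-GG^T$. So for $K=G^TW^{-1}$, the quantity $z^TW^{-1}z$ decays at rate at least $\kappa$. Hence, for some $T$, all transition matrices over time $T$ have norm at most $1/4$.

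The bound $1/2$ survives uniformly small changes of the coefficients. We may therefore replace $K$ by a smooth approximation. As long as $\gamma-\gamma_1$ is small, it solves such a perturbed equation on every interval of length $T$, with forcing term $G(\gamma)u$. Iteration gives the estimate, which in turn keeps $\gamma-\gamma_1$ small.
\end{proof}

For $H\ge3$, we measure how far a point is from being an equilibrium or having a short period by
\[\sigma_g(x)=\min_{1\le t\le H}|\varphi_tx-x|,\]
where $\varphi$ is the flow of $g$. With constants depending on $H$ and $L$, the function $\sigma_g$ is $C$-Lipschitz, $|\sigma_g-\sigma_f|\le C\sup|g-f|$, and $\sigma_g(\varphi_tx)\le e^{L|t|}\sigma_g(x)$. Moreover,
\begin{equation}\label{eq:noreturn}
|\varphi_tx-x|\ge c\min\{|t|,1\}\,\sigma_g(x)\quad(|t|\le H),\qquad |g(x)|\ge c\,\sigma_g(x).
\end{equation}
For $0<t<1$ this follows from $|\varphi_{kt}x-x|\le ke^{2L}|\varphi_tx-x|$ with $kt\in[1,2]$. The second inequality is the limit $t\to0$.

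\begin{definition}
An \emph{$(\ell,\eta)$-chain} of $g$ is a finite sequence of orbit arcs of $g$ joined by jumps. Consecutive jumps are at least one time unit apart. Each jump has length at most $\eta\ell$ and starts at a point where $\sigma_g\ge\ell$.
\end{definition}

\section{Connections near Equilibria and Short Cycles}\label{sec:near}

In this section we replace the disturbance by a model error wherever $\sigma=\sigma_f$ is small.

\begin{proposition}\label{prop:near}
Assume the hypothesis of Proposition~\ref{prop:connect}, and let $H\ge3$ and $\eta>0$. Then there are $\ell\in(0,\eta]$, a $C^\infty$ map $h$ with $\Cone h\le\eta$, and an $(\ell,\eta)$-chain of $f+Gh$ from $\{x_*\}^\eta$ to $\{y_*\}^\eta$.
\end{proposition}

The idea is to charge a path for its input and for the time it spends where $\sigma$ is small. If a cheapest path passed nearly the same point twice with different inputs, it could be improved by cutting out the loop in between. This is the mechanism of Mather's graph theorem~\cite{Ma}. An unconstrained minimizer, however, might use a large input in one place to avoid a long detour. We prevent this by imposing a budget around every point, with weights that vary too slowly to obstruct local improvements.

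Let $\nu$ be an integer that will tend to infinity. Constants in this section do not depend on $\nu$, and all statements are meant for large $\nu$. Choose $0<\ell\le e^{-\nu^2}$ such that $Df$ varies by at most $e^{-\nu^2}$ over distances up to $e^{\nu^2}\ell$. Put
\[r=\ell/\nu,\qquad Z=\{\sigma\le6e^{6L}\ell\},\qquad O(y)=\varphi_{[0,H]}(y).\]
Two points are \emph{one step apart} if one of them is within $\ell$ of the image of the other under some $\varphi_t$ with $|t|\le1$. Repeated steps can separate orbits exponentially fast. Between points of $Z$, however, the separation is polynomial.

\begin{lemma}\label{lem:growth}
If $x,y\in Z$ are at most $3\nu$ steps apart, then $\dist(x,O(y))\le C\nu^{3n}\ell$.
\end{lemma}

\begin{proof}
Let $M$ be a matrix with $\|M^{\pm1}\|\le C$. Call $\zeta$ an \emph{$M$-sum} if $\zeta=\sum_jM^{k_j}b_j$ with at most $C\nu$ terms, $|k_j|\le C\nu$ and $|b_j|\le C$. We claim that every $M$-sum satisfies
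\begin{equation}\label{eq:sum}
|\zeta|\le C\nu^n\bigl(\nu^n+|(M-\Id)\zeta|\bigr).
\end{equation}
Let $\chi$ be the monic factor of the characteristic polynomial that collects the roots at distance more than $1/\nu$ from $1$. The range of $\chi(M)$ lies in the generalized eigenspace of the remaining eigenvalues. On that space, the Schur triangular form gives $\|M^k\|\le C\nu^{n-1}$ for $|k|\le C\nu$. So $|\chi(M)\zeta|\le C\nu^n$. Also, $\chi(M)-\chi(1)\Id$ is a bounded matrix times $M-\Id$, and $|\chi(1)|\ge\nu^{-n}$. This proves \eqref{eq:sum}.

All linearizations below concern times at most $C\nu$ and distances at most $e^{C\nu}\ell$. By the choice of $\ell$, their errors are at most $e^{C\nu-\nu^2}$ for matrices and $e^{C\nu-\nu^2}\ell$ for points. We write $\approx$ for equality up to such errors.

Let $\tau\in[1,H]$ attain $\sigma(y)$, and put $M=D\varphi_\tau(y)$. Then $D\varphi_{k\tau}(y)\approx M^k$ for $|k|\le C\nu$. Write the total signed flow time of the steps from $y$ to $x$ as $k\tau+t'$ with $0\le t'<\tau$, and put $\hat x=\varphi_{-t'}x=y+\ell\zeta$. Linearization gives
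\[\hat x\approx\varphi_{k\tau}y+\ell\sum_jD\varphi_{k\tau-t_j}(\varphi_{t_j}y)\,b_j,\qquad|b_j|\le C,\]
where the $t_j$ are the partial sums of the flow times. Up to $\approx$, each matrix in this sum is a power of $M$ times a bounded matrix. Also, $\varphi_{k\tau}y-y$ telescopes into $|k|$ terms $\approx\pm M^i(\varphi_\tau y-y)$. Hence $\zeta$ is an $M$-sum.

Let $\tau'$ attain $\sigma(\hat x)=O(\ell)$, and put $M'=D\varphi_{\tau'}(y)$. Then
\[\varphi_{\tau'}y-y=-\ell(M'-\Id)\zeta+O(\ell).\]
In particular, $\varphi_{\tau'}y$ is within $e^{C\nu}\ell$ of $y$. Since $\varphi_\tau$ and $\varphi_{\tau'}$ commute, we get $MM'\approx M'M$ and
\[(M-\Id)(\varphi_{\tau'}y-y)\approx(M'-\Id)(\varphi_\tau y-y)=O(\ell).\]
So $\zeta_1=(M-\Id)\zeta$ satisfies $|(M'-\Id)\zeta_1|\le C$.

If $|i|\le C\nu$ and $i\tau=i'\tau'+s$ with $0\le s<\tau'$, then $\varphi_sy$ is within $e^{C\nu}\ell$ of $y$, and therefore $M^i\approx M'^{\,i'}D\varphi_s(y)$. Thus $\zeta_1$ is an $M'$-sum. Applying \eqref{eq:sum} twice gives $|\zeta_1|\le C\nu^{2n}$ and then $|\zeta|\le C\nu^{3n}$.
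\end{proof}

We now define the cost. Put $a=3n^2+n+1$, $q=2a$ and $q'=q/(q-1)$. Let $\lambda:\R^n\to[0,1]$ be $C/\ell$-Lipschitz, equal to $1$ where $\sigma\le3\ell$ and to $0$ where $\sigma\ge4\ell$. The cost of a path of $f$ is
\[J(\gamma)=\int\bigl(\lambda(\gamma)+|u/r|^q\bigr)\,dt.\]
Let $\Omega$ be the set of points at most $\nu$ steps from $Z$. For $x,y\in\Omega$, let $d(x,y)\le\infty$ be the least number of steps joining them through points of $\Omega$. A path is \emph{admissible} if $|u|\le\sqrt\nu\,r$ while $\gamma\notin\Omega$, and
\begin{equation}\label{eq:budget}
\int_{\gamma(t)\in\Omega}e^{-d(\gamma(t),y)/\sqrt\nu}\bigl(\lambda(\gamma)+|u/r|^q\bigr)\,dt\le\nu^a\qquad\text{for all }y\in\Omega.
\end{equation}

\begin{lemma}\label{lem:exists}
There is an admissible path from $\{x_*\}^\ell$ to $\{y_*\}^\ell$.
\end{lemma}

\begin{proof}
Let $\gamma_0$ be one of the given $\varepsilon$-solutions, with $\varepsilon<r$ to be chosen. Put $s_0=0$. As long as $\gamma_0$ is defined at $s_j+2$, proceed as follows. Let $\Gamma_j=\gamma_0([s_j+1,s_j+2])$. Put $r_j=r$ if $\sigma(\gamma_0(s_j))\le5e^{3L}\ell$, and $r_j=\varepsilon$ otherwise. Let $s_{j+1}$ be the last time at which $\gamma_0$ is within $r_j$ of $\Gamma_j$. Then all later arcs $\Gamma_i$ are more than $r_j$ away from $\Gamma_j$.

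Lemma~\ref{lem:steer} gives a path from $\gamma_0(s_j)$ to $\gamma_0(s_{j+1})$ with duration in $[1,2]$ and input at most $Cr_j$. Concatenate these pieces. Replace the remaining part of $\gamma_0$ by an orbit arc of the same duration, which costs at most $2$. The bound on the input outside $\Omega$ holds.

The pieces with $r_j=\varepsilon$ have $\lambda=0$, and there are at most $C\varepsilon^{-n}$ of them. Their total cost is at most $C\varepsilon^{q-n}r^{-q}$, which is less than $1$ for small $\varepsilon$.

The pieces with $r_j=r$ lie in $Z$ and cost at most $C$ each. Fix $y\in\Omega$ and a point $z_0\in Z$ at most $\nu$ steps from it. Suppose that such a piece contains a point $x$ with $d(x,y)\le k\nu$, where $k\ge1$. Then there are $z_1,\dots,z_k=x$ in $Z$ with $z_i$ at most $3\nu$ steps from $z_{i-1}$. The arc $\varphi_{[0,2H]}(z_0)$ lies within $C\ell$ of $O(z_0)$. So Lemma~\ref{lem:growth} and induction give
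\[\dist(x,O(z_0))\le\rho_k:=C^k\nu^{3n}\ell.\]
The corresponding arc $\Gamma_j$ then has a point within $C\rho_k$ of $\varphi_i(z_0)$ for some integer $i\in[-2,H+3]$. As these arcs are $r$-separated, there are at most $C(\rho_k/r)^n$ such pieces. The left side of \eqref{eq:budget} is therefore at most
\[3+\sum_{k\ge1}C^{k}\nu^{3n^2+n}e^{-(k-1)\sqrt\nu}\le\nu^a.\qedhere\]
\end{proof}

Fix the endpoints of this path. Among all admissible paths with these endpoints, of any duration, choose $(\gamma,u)$ on $[0,\Theta]$ with cost within $1/\nu$ of the infimum. It has two basic properties.

First, on every interval of length at most one,
\begin{equation}\label{eq:apriori}
\int|u/r|^q\le C\nu^a,\qquad\text{and hence}\qquad\int|u|\le C\ell/\sqrt\nu.
\end{equation}
Indeed, on a subinterval where $\int|u|\le c\ell$ for a small $c$, any two points of the path are one step apart. Admissibility then gives \eqref{eq:apriori} on this subinterval. So the threshold $c\ell$ is never reached.

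Second, let a path $\tilde\gamma$ have the same endpoints as $\gamma|_{[t_1,t_2]}$, and let $Y\subseteq[t_1,t_2]$ be a finite union of intervals. Suppose that $\tilde\gamma$ and $\gamma|_Y$ lie in a subset of $\Omega$ whose $d$-diameter is bounded independently of $\nu$. Then
\begin{equation}\label{eq:min}
J(\gamma|_Y)\le e^{C/\sqrt\nu}J(\tilde\gamma)+1/\nu.
\end{equation}
Otherwise, replacing $\gamma|_{[t_1,t_2]}$ by $\tilde\gamma$ would increase none of the integrals \eqref{eq:budget} and would lower the cost by more than $1/\nu$.

We next study limits as $\nu\to\infty$, passing to subsequences without further mention. A \emph{base time} is a $t\in[\nu/2,\Theta-\nu/2]$ with $\sigma(\gamma(t))\le2\ell$. For a sequence of base times, $Df$, $G$ and $K$, evaluated at $\gamma(t+\cdot)$, converge locally uniformly to functions $A$, $B$ and $K_\infty$ on $\R$.

Let $\tau$ attain $\sigma(\gamma(t))$. For $|k\tau|\le\nu/3$ and bounded $\theta$, the point $\gamma(t+k\tau+\theta)$ is within $e^{C\nu}\ell$ of $\varphi_\theta\gamma(t)$. So $A$ is periodic. Moreover, the corresponding limit at times $t'$ with $|t'-t|\le\nu/4$ is a translate of $A$.

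Let $\Phi$ solve $\dot\Phi=A\Phi$ with $\Phi(0)=\Id$. From now on, adjoint solutions are solutions of $\dot p=-A^Tp$. We write $\asymp$ for comparability up to constants. By \eqref{eq:gram},
\begin{equation}\label{eq:obs}
\int_\theta^{\theta+1}|B^Tp|^2\asymp|p(\theta)|^2,\qquad\int_\theta^{\theta+1}|B^Tp|^{q'}\asymp|p(\theta)|^{q'}.
\end{equation}
We use two consequences of the Jordan form of the monodromy matrix.
\begin{itemize}
\item A nonzero adjoint solution either grows exponentially in at least one direction of time, or satisfies $|p(\theta)|\asymp(1+|\theta|)^j$ for an integer $j\ge0$, its \emph{degree}. We call the latter solutions, and $p=0$, \emph{tempered}.
\item Only for finitely many $\alpha\in\R$ is there a nonzero adjoint solution with $|p(\theta)|\le Ce^{\alpha\theta}$ for all $\theta\in\R$.
\end{itemize}
The local size of the input is measured by
\[E(t)=1+\int_{t-1}^{t+1}|u/r|^q\le C\nu^a.\]

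\begin{lemma}\label{lem:limit}
Let $t$ be base times and let $cE(t)\le\mu^q\le C\nu^a$. Along a subsequence, $u(t+\cdot)/(\mu r)$ converges in $L^q_{\rm loc}$ to a function $v$ with $|v|^{q-2}v=B^Tp$, where $p$ is tempered. Moreover, for every $\alpha>0$,
\begin{equation}\label{eq:temper}
E(t+\theta)\le C_\alpha e^{\alpha|\theta|}E(t)\qquad(|\theta|\le\nu/4).
\end{equation}
\end{lemma}

\begin{proof}
First let $|t'-t|\le\nu/4$ and $c\le\mu^q\le C\nu^a$. Suppose that $v_\nu=u(t'+\cdot)/(\mu r)$ is bounded in $L^q_{\rm loc}$, with weak limit $v$. Take $A,B,\Phi$ at $t'$. Fix $T\ge1$ and $w\in L^q[-T,T]$ with $\int\Phi^{-1}Bw=0$.

Start at $\gamma(t'-T)$ and apply the input $\mu r(v+w)$. The resulting path differs from $\gamma(t'+\cdot)$ by $\mu r(\zeta+o(1))$, where $\dot\zeta=A\zeta+Bw$ and $\zeta(\pm T)=0$. Lemma~\ref{lem:steer} corrects the endpoint with an additional input $o(\mu r)$. Since $\mu r=o(\ell)$, the term $\lambda$ changes by $o(1)$, and \eqref{eq:min} applies. It gives
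\[\limsup\int_{-T}^T|v_\nu|^q\le\int_{-T}^T|v+w|^q.\]
Taking $w=0$ shows that the convergence is strong. For general $w$, the inequality says that $v$ minimizes $\int|v|^q$ under the linear constraint. So $|v|^{q-2}v=B^Tp$ for an adjoint solution $p$, which by \eqref{eq:obs} does not depend on $T$.

We turn to \eqref{eq:temper}. It suffices to treat those $\alpha$ for which $\pm\alpha/q'$ are not among the finitely many exceptional values above. Let $s$ maximize $E(t+s)e^{-\alpha|s|}$ over $|s|\le\nu/4$. Then $|s|\le C_\alpha\log\nu$. Suppose that the ratio of this maximum to $E(t)$ tends to infinity. For fixed $\theta$,
\[E(t+s+\theta)\le E(t+s)\,e^{\alpha(|s+\theta|-|s|)}.\]
So the first part applies with $t'=t+s$ and $\mu^q=E(t')\to\infty$. The limit has $\int_{-1}^1|v|^q=1$, and hence $p\ne0$.

If $s$ stays bounded, then $E(t)/\mu^q\to0$ forces $v=0$ on an interval of length two, contradicting \eqref{eq:obs}. If $s\to\pm\infty$, then $|p(\theta)|^{q'}\le Ce^{\pm\alpha\theta}$ on all of $\R$, contradicting the choice of $\alpha$. This proves \eqref{eq:temper}.

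By \eqref{eq:temper}, the first part now applies at $t'=t$ with the given $\mu$, and the resulting $p$ does not grow exponentially.
\end{proof}

The next lemma says that two nearby passages have the same limiting input, and that they do not coincide in the limit.

\begin{lemma}\label{lem:return}
Let $t<s$ be base times with $s-t\to\tau\in(0,\infty]$, and let $\mu^q\asymp\max\{E(t),E(s)\}$. Assume that $(\gamma(s)-\gamma(t))/(\mu r)\to\xi\in\R^n$. Let $(v_1,p_1)$ and $(v_2,p_2)$ be the limits from Lemma~\ref{lem:limit} at $t$ and $s$. Then $v_1=v_2$ and $\xi\ne0$.
\end{lemma}

\begin{proof}
The limits $A,B$ are the same at $t$ and at $s$. Let $(v,p)$ equal $(v_1,p_1)$ for negative times and $(v_2,p_2)$ for positive times. Let $T\ge1$, and let $w\in L^q[-T,T]$ satisfy
\begin{equation}\label{eq:constraint}
\int_{-T}^T\Phi^{-1}Bw=\xi.
\end{equation}
Such $w$ exist by \eqref{eq:obs}. As in the preceding proof, the input $\mu r(v+w+o(1))$ leads from $\gamma(t-T)$ to $\gamma(s+T)$ in time $2T$. This path omits the loop $\gamma|_{[t,s]}$. From \eqref{eq:min} we obtain
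\begin{equation}\label{eq:short}
\int_{-T}^T\bigl(|v+w|^q-|v|^q\bigr)\ge\Lambda:=\sup_{T'}\limsup_{\nu\to\infty}\mu^{-q}J(\gamma|_{Y_{T'}})\ge0,
\end{equation}
where $Y_{T'}$ is the part of $[t,s]$ within $T'$ of its ends. In particular $\Lambda<\infty$. Also, $\Lambda>0$ implies $\xi\ne0$, since otherwise we could take $w=0$.

Suppose that $p_1=p_2=0$. Then $\mu$ is bounded, by strong convergence and the definition of $E$. Since $\lambda(\gamma)=1$ for a fixed positive time after $t$, we get $\Lambda>0$, as required. This covers the case $\tau=\infty$, because a nonzero tempered $p_1$ or $p_2$ would then make $\Lambda$ infinite by \eqref{eq:obs}.

There remains the case that $\tau<\infty$ and $p_1\ne0$. Here $A$ and $B$ have period $\tau$, and $p_2=p_1(\cdot+\tau)$. It suffices to prove $p_1=p_2$. For then $v_1$ is nonzero and $\tau$-periodic, so that $\Lambda\ge\int_0^\tau|v_1|^q>0$.

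For an integer $T$, let $\hat v=v+w$ minimize the left side of \eqref{eq:short} under \eqref{eq:constraint}. Then $|\hat v|^{q-2}\hat v=B^T\hat p$ for a single adjoint solution $\hat p$. Put $\pi=B^Tp$, $\hat\pi=B^T\hat p$ and $F(\pi)=|\pi|^{q'}/q'$. Since $\nabla F(\pi)=v$ and $D^2F(\pi)\ge(q'-1)|\pi|^{q'-2}\Id$,
\begin{align*}
c\,|\hat\pi-\pi|^2(|p|+|\hat p|)^{q'-2}&\le F(\hat\pi)-F(\pi)-v\cdot(\hat\pi-\pi)\\
&=\hat\pi\cdot w-(|\hat v|^q-|v|^q)/q.
\end{align*}
We integrate, using $\int\hat\pi\cdot w=\hat p(0)\cdot\xi$, inequality \eqref{eq:short}, and \eqref{eq:obs} on unit intervals. This gives
\[\int_{-T}^T|\hat p-p|^2(|p|+|\hat p|)^{q'-2}\le C|\hat p(0)|.\]
For large $|\hat p(0)|$, the left side is at least $c|\hat p(0)|^{q'}$. So $\hat p(0)$ is bounded as $T\to\infty$. A limit $\hat p$ makes the integral over $\R$ finite, and must therefore be tempered.

Let $j$ be the common degree of $p_1$ and $p_2$. If $\hat p-p_1$ or $\hat p-p_2$ is nonzero of degree $i$, finiteness on the corresponding half-line requires
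\[2i-(2-q')\max\{i,j\}<-1.\]
This forces $i<j$ and then $2i\le j-2$. So if $p_1\ne p_2$, we have $j\ge2$, and $p_2-p_1$ has degree at most $j/2-1$. But
\[p_1(k\tau)-p_1(0)=\sum_{l=0}^{k-1}(p_2-p_1)(l\tau)\]
then gives $j\le j/2$, a contradiction.
\end{proof}

The input $u$ need not be continuous. So we let $(\gamma_1,u_1)$ be the tracker of $(\gamma,u)$, and $(\bar\gamma,\bar u)$ the tracker of $(\gamma_1,u_1)$. Then $\bar u$ is $C^1$. By Lemma~\ref{lem:track} and \eqref{eq:apriori},
\begin{equation}\label{eq:barsmall}
|\bar\gamma-\gamma|+|\bar u|\le C\ell/\sqrt\nu.
\end{equation}

\begin{lemma}\label{lem:lip}
Let $\eta>0$. For large $\nu$, all base times $t,s\in[\nu,\Theta-\nu]$ satisfy
\[|\bar u(s)-\bar u(t)|\le\eta\,|\bar\gamma(s)-\bar\gamma(t)|.\]
\end{lemma}

\begin{proof}
Suppose that times $t<s$ violate this for a sequence $\nu\to\infty$. Put $\mu^q=\max\{E(t),E(s)\}$.

We first determine the limits of the trackers around either of the two times. Apply Lemma~\ref{lem:track} twice, using \eqref{eq:temper} for the recent past and \eqref{eq:apriori} for the rest, which contributes $O(e^{-c\nu}\ell)=o(r)$. It follows that $(\gamma-\gamma_1)/(\mu r)$ and $(\gamma_1-\bar\gamma)/(\mu r)$ converge locally uniformly to solutions of
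\[\dot z_1=(A-BK_\infty)z_1+Bv,\qquad\dot z_2=(A-BK_\infty)z_2+BK_\infty z_1\]
that grow more slowly than any exponential. By exponential stability, these solutions are determined by $(A,B,K_\infty,v)$. Also, $\bar u/(\mu r)\to K_\infty z_2$. Differentiating $\bar u=K(\gamma_1)(\gamma_1-\bar\gamma)$ shows that $\dot{\bar u}=O(\mu r)$ locally. The assumed violation now implies $|\gamma(s)-\gamma(t)|=O(\mu r)$.

Suppose that $s-t$ has a positive or infinite limit. By Lemma~\ref{lem:return}, the data $(A,B,K_\infty,v)$ agree at $t$ and $s$. So $\bar u(s)-\bar u(t)=o(\mu r)$, whereas $(\bar\gamma(s)-\bar\gamma(t))/(\mu r)\to\xi\ne0$. This is a contradiction.

Hence $s-t\to0$. If $|f(\gamma(t))|/(\mu r)\to\infty$, then $|\bar\gamma(s)-\bar\gamma(t)|\ge\frac12|f(\gamma(t))|(s-t)$. Together with $\dot{\bar u}=O(\mu r)$, this is again a contradiction.

So $f(\gamma(t))=O(\mu r)$. Then $A,B,K_\infty$ are constant, and Lemma~\ref{lem:return} applies to $t$ and $t+\theta$ for every fixed $\theta>0$. It shows that $v$ is constant. Hence $z_1$ and $z_2$ are constant, and differentiating $\bar u$ now gives $\dot{\bar u}=o(\mu r)$ locally. The same lemma shows that
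\[y(\theta)=\lim\frac{\bar\gamma(t+\theta)-\bar\gamma(t)}{\mu r}\]
is nonzero for $\theta>0$. This limit holds in $C^1_{\rm loc}$ and solves $\dot y=Ay+b$, $y(0)=0$, with a constant $b$. Therefore $b\ne0$, and $|\bar\gamma(s)-\bar\gamma(t)|\ge\frac12|b|\mu r(s-t)$. This final contradiction proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:near}]
If $\Theta\le2\nu+1$, take $h=0$ and the orbit arc of duration $\Theta$ from $\gamma(0)$. It ends within $e^{C\nu}\ell=o(1)$ of $y_*$.

Otherwise, Lemma~\ref{lem:lip} and \eqref{eq:barsmall} give an $\eta$-Lipschitz map $h$ with $\sup|h|=o(\ell)$ and $\bar u=h(\bar\gamma)$ at all base times in $[\nu,\Theta-\nu]$. Put $g=f+Gh$. Divide $[\nu,\Theta-\nu]$ into intervals with lengths in $[1,2]$. On each of them, follow the orbit of $g$ that starts on $\bar\gamma$, and jump back to $\bar\gamma$ at the end.

Every jump has length $o(\ell)$. It is zero, and is omitted, unless $\sigma(\gamma)>2\ell$ somewhere on its interval. In that case it starts at a point with $\sigma_g\ge(2e^{-2L}-o(1))\ell$. Extend the chain at both ends by orbit arcs of duration $\nu$. Its endpoints are then within $e^{C\nu}\ell$ of $x_*$ and $y_*$.

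Finally, mollify $h$, keeping the initial point and duration of each arc. For large $\nu$ and a sufficiently fine mollification, we obtain an $(e^{-2L}\ell,\eta)$-chain as required.
\end{proof}

\section{Connections away from Equilibria and Short Cycles}\label{sec:away}

It remains to remove the jumps.

\begin{proposition}\label{prop:away}
For every $\delta>0$ there are $H\ge3$ and $\eta>0$ with the following property. Let $\Cone{g-f}\le\eta$ and $0<\ell\le\eta$, and assume that there is an $(\ell,\eta)$-chain of $g$ from $x$ to $y$. Then there is a $C^\infty$ map $h$ with $\Cone h\le\delta$ such that an orbit of $g+Gh$ leads from $x$ to $\{y\}^\delta$.
\end{proposition}

The plan is that of Bonatti and Crovisier~\cite{BC}, building on~\cite{Pugh,Hay}. We gather the jumps in long disjoint flow boxes, split them into many small jumps, and take shortcuts when these interfere. Here the constants have to be independent of $\ell$, even close to equilibria, so we give a full proof.

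The first lemma does the splitting. It plays the role of Pugh's algebraic lemma, and its proof is the variational construction of Lewis weights~\cite{Lew}.

\begin{lemma}\label{lem:norms}
Let $|\cdot|_0,\dots,|\cdot|_{N-1}$ be Euclidean norms on a space of dimension $k$, where $1\le k\le n$. After multiplying each by a positive constant, one can find a Euclidean norm $\|\cdot\|$ and linear maps $Q_j$ with
\[\sum_jQ_j=\Id,\qquad\|w\|\le|w|_j,\qquad|Q_jw|_j\le\frac nN\|w\|.\]
If the given norms are within a factor $C$ of $|\cdot|$, then $\|\cdot\|$ is within a factor $C$ of a multiple of $|\cdot|$.
\end{lemma}

\begin{proof}
Write the squares of the given norms as $w^TB_j^{-1}w$. For positive $\alpha_j$ put $P=\sum\alpha_jB_j$. The function $\log\det P-\frac kN\sum\log\alpha_j$ is invariant under a common scaling of the $\alpha_j$, and it tends to infinity at the boundary of the simplex $\sum\alpha_j=1$. So it has a minimum. There, $\alpha_j\operatorname{tr}(P^{-1}B_j)=k/N$, and hence $\alpha_jB_j\le\frac nNP$. Now take
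\[\|w\|^2=w^TP^{-1}w,\qquad Q_j=\alpha_jB_jP^{-1},\qquad|w|_j^2=\frac n{N\alpha_j}w^TB_j^{-1}w.\qedhere\]
\end{proof}

In the rest of this section, $\varphi$ is the flow of $g$.

\begin{lemma}\label{lem:boxes}
For every $T\ge1$ there is an $H\ge3T$ such that, for every sufficiently small $c_1>0$, there is a $c_2>0$ with the following property. Let $\Cone{g-f}\le1$, $\ell>0$ and $\rho=c_1\ell$. Let $X$ be a finite set on which $\sigma_g\ge\ell$, and let $x_-,x_+\in\R^n$.

Then there are finitely many $(n-1)$-dimensional disks $\Delta_i$ of radius $5\rho$, centered at points $z_i$ with $\sigma_g(z_i)\ge e^{-LH}\ell$ and orthogonal to $g(z_i)$, and sets $\Sigma_i\subseteq\Delta_i$, open in their hyperplanes, such that:
\begin{itemize}
\item the boxes $\varphi_{[0,T]}(\Sigma_i)$ are embedded, are pairwise disjoint, and miss $x_\pm$;
\item every $x\in X$ reaches some $\Sigma_i$ at a time in $[1,H]$, at distance at least $c_2\ell$ from its relative boundary $\partial\Sigma_i$.
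\end{itemize}
\end{lemma}

\begin{proof}
We specify $H$ below. In $\varphi_{[0,H]}(X)$, choose a maximal set of points $z_i$ with $|\varphi_tz_i-z_j|\ge e^{-L}\rho$ for all $i\ne j$ and $|t|\le1$. These points define the disks.

Two disks are \emph{$t$-neighbors} if an orbit arc of duration at most $t$ joins them. A disk $\Delta_i$ has at most $C(t)$ such neighbors, where $C(t)$ depends only on $t$, $n$ and $L$. To see this, flow their centers for times at most $1/2$ in absolute value, so that they lie within $C(t)\rho$ of points $\varphi_l(z_i)$ with integers $|l|\le t+1$. The resulting points are $e^{-2L}\rho$-separated, and a volume comparison applies.

So we can color the disks with colors $1,\dots,k$, where $k=C(T)+1$, such that distinct $T$-neighbors have different colors. Put
\[b=(k+1)(T+1)+3,\qquad H=2b(n+2)+1.\]
For small $c_1$, inequality \eqref{eq:noreturn} has the following consequences.
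\begin{itemize}
\item The field $g$ is almost constant, relative to its size, within distance $C(H)\rho$ of each $z_i$. An arc of duration at most $H$ visits this ball only during one short time interval. It therefore hits each disk at most once.
\item All arcs of duration at most $H$ from $\Delta_i$ to $\Delta_j$ are described by one Poincar\'e map $P_{ij}$ from $\Delta_i$ to the hyperplane of $\Delta_j$, and this map is $C(H)$-Lipschitz. For $T$-neighbors, one such map describes all arcs of signed duration in $[-T,T]$, and its transit time is less than $T+1$ in absolute value.
\end{itemize}

Choose radii $\rho_i\in[3\rho,4\rho]$ independently and uniformly. Let $a_i(y)$ be the number $\rho_i-|y-z_i|$, truncated to $[-\rho,\rho]$. Given $\epsilon\in(0,1)$, call a hit $y\in\Delta_i$ \emph{marginal} if $|a_i(y)|<\epsilon\rho$.

For $n$ distinct disks, consider the event that some arc of duration at most $H$, starting on the first disk, hits all of them marginally. Cover the first disk by $C\epsilon^{1-n}$ balls of radius $\epsilon\rho$. This shows that the event has probability at most $C(H)\epsilon^{1-n}\epsilon^n=C(H)\epsilon$. It depends only on the $n$ radii, and it shares a radius with at most $C(H)$ other possible events.

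The Lov\'asz local lemma~\cite{AS} says that finitely many events, each of probability at most $p$ and mutually independent of all but $D$ of the others, can all be avoided if $ep(D+1)\le1$. So for a small $\epsilon$, depending only on $H$, $n$ and $L$, we can fix radii for which no arc of duration at most $H$ has $n$ marginal hits.

By induction on the color, define on $\Delta_i$
\[\psi_i(y)=\min\Bigl\{a_i(y),\ \min_j\bigl(-\psi_j(P_{ij}y)\bigr)\Bigr\},\]
where $j$ runs over the $T$-neighbors of smaller color and $P_{ij}$ is the map for signed durations. Extend $\psi_i$ by $-\rho$ to the rest of the hyperplane. These functions take values in $[-\rho,\rho]$ and are $C(H)$-Lipschitz. Put $\Sigma_i=\{\psi_i>0\}$. No arc of duration at most $T$ meets these sets twice, so the boxes are embedded and disjoint.

Let $x\in X$. Among $n+2$ disjoint open intervals of length $2b$ in $[1,H]$, at least three contain no marginal hit of the orbit of $x$. Fix one of them. By maximality of the set of centers, within time $2$ of its midpoint there is a hit $y\in\Delta_i$ with $|y-z_i|\le2\rho$. Thus $a_i(y)=\rho$.

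Unfolding the definition, $\psi_i(y)$ is either $\pm\rho$ or the value of some $\pm a_j$ at a hit in this interval. So $|\psi_i(y)|\ge\epsilon\rho$. Hence either $\psi_i(y)\ge\epsilon\rho$, or $\psi_j(P_{ij}y)\ge\epsilon\rho$ for a neighbor $j$. In both cases the interval contains a hit of some $\Sigma_j$ at distance at least $\epsilon\rho/C(H)$ from its boundary.

The three intervals give three different sets $\Sigma_j$. We can therefore discard the at most two sets whose boxes contain $x_-$ or $x_+$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:away}]
The constants are chosen in the following order. First comes a large $R$, depending on $\delta$, $C_0$ and $L$. Next comes an integer $N\ge8n(R+1)^{k_0+1}$, where $k_0$ depends only on $n$ and is defined in Step~3. We take $H$ from Lemma~\ref{lem:boxes} for $T=5N$. Finally we choose $c_1$, and then $\eta$, sufficiently small.

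\emph{Step 1: moving the jumps to sections.} Delete the jumps in the last $H+2$ time units by following an orbit instead. This moves the endpoint by at most $C(H)\eta\ell<\delta/2$. Apply Lemma~\ref{lem:boxes} to the starting points of the remaining jumps and to the two endpoints.

At the first jump, continue along the orbit instead, until the point $a\in\Sigma_i$ provided by the lemma. At that time the original chain is within $C(H)\eta\ell$ of $a$. The orbit it is then following crosses $\Sigma_i$, within time $1/2$, at a point $b$ with $|a-b|\le C(H)\eta\ell$. Jump from $a$ to $b$, and treat the next jump of the original chain in the same way.

Now all jumps lie in the sections $\Sigma_i$. Every visit to a section is a \emph{passage} $(a,b)$, with arrival point $a$ and departure point $b$, possibly equal. There are finitely many passages. Every visit to a box traverses it completely and begins with a passage. If $n=1$, all jumps vanish and we are done. So let $n\ge2$.

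\emph{Step 2: thinning out the passages.} Consider a section $\Sigma\subseteq\Delta$ with center $z$. For $0\le j<N$, let $P_j$ be the Poincar\'e map from $\Delta$ to the hyperplane orthogonal to $g$ at $\varphi_{5j+2}(z)$. Its derivative is the derivative of the flow, followed by projection along $g$.

If $c_1$ and $\eta$ are small, the transit time and $DP_j$ vary arbitrarily little on $\Delta$. This follows from \eqref{eq:noreturn} and the uniform continuity of $Df$. The norms $w\mapsto|DP_j(z)w|$ are within a factor $C(N)$ of $|\cdot|$. Apply Lemma~\ref{lem:norms} to them. For the rescaled norms and suitable $s_j>0$, we then have
\begin{equation}\label{eq:bilip}
\tfrac12s_j|y-y'|_j\le|P_jy-P_jy'|\le2s_j|y-y'|_j\qquad(y,y'\in\Delta).
\end{equation}

Let $\omega(y)$ be the $\|\cdot\|$-distance from $y\in\Sigma$ to $\partial\Sigma$, divided by $100n$. For small $\eta$, every passage has $\|a-b\|\le\omega(a)$.

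Go through the passages of the chain in order. Given $(a,b)$, find the last passage $(a',b')$ through the same section with $\|a'-a\|\le\omega(a)$. Replace both, and everything between them, by $(a,b')$. Afterwards, every passage satisfies $\|a-b\|\le3\omega(a)$, and all later arrival points in its section are more than $\omega(a)$ away from $a$.

\emph{Step 3: splitting and grouping the jumps.} For a passage $(a,b)$, put $y_0=a$ and $y_{j+1}=y_j+Q_j(b-a)$. Then
\[y_N=b,\qquad\|y_j-a\|\le3n\,\omega(a),\qquad|y_{j+1}-y_j|_j\le\frac{4n}N\omega(y_j).\]
Replace the jump from $a$ to $b$ by the $N$ jumps from $P_jy_j$ to $P_jy_{j+1}$, joined by orbit arcs. We count jumps of length zero as well.

Fix a section, a level $j$, and $y\in\Sigma$. Consider the passages with $\|y_j-y\|\le\omega(y)$. Their arrival points are $\omega(y)/2$-separated and lie within $(6n+1)\omega(y)$ of $y$. So their number is at most a constant $k_0=k_0(n)$.

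Assign to each jump at level $j$ the closed $|\cdot|_j$-ball with center $y_j$ and radius $4n\,\omega(y_j)/N$. Whenever two balls $B_j(o,r)$ and $B_j(o',r')$ have $r\ge r'$ and $|o-o'|_j\le Rr$, replace them by $B_j(o,(R+1)r)$, which contains both.

By induction, every ball is formed from at most $k_0$ original ones. Indeed, merging two such balls gives a radius of at most $(R+1)^{k_0}4n\,\omega(o)/N\le\omega(o)/R$, so the count above applies to the result. At the end we have
\[|o-o'|_j>R\max\{r,r'\}\ \text{ for distinct balls},\qquad B_j(o,Rr)\subseteq\Sigma.\]

Do this for all sections and levels. Then, as long as two jumps of the chain belong to the same ball, jump directly from the start of the earlier one to the end of the later one. Afterwards each ball has at most one jump, and both ends of that jump lie in the image of the ball under $P_j$.

\emph{Step 4: replacing the jumps by inputs.} To each ball associate the tube
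\[\varphi_{(-3/2,\,3/2)}\bigl(P_j(B_j(o,Rr/3))\bigr).\]
The tubes are pairwise disjoint. The chain meets a tube only along the two arcs adjacent to the jump of its ball.

Consider such a jump, from $p$ to $p'$, and put $\varrho=s_jr$. By \eqref{eq:bilip}, $|p-p'|\le4\varrho$. Also $R\varrho\le C(N)c_1\ell$, because $B_j(o,Rr)\subseteq\Delta$. For large $R$ and small $c_1$, \eqref{eq:bilip} and \eqref{eq:noreturn} show that the tube contains the $cR\varrho$-neighborhood of $\varphi_{[0,1]}(p')$, where $c$ depends only on $L$.

Use Lemma~\ref{lem:steer} to replace the jump and this arc by a path from $p$ to $\varphi_1(p')$. It stays within $4C_0\varrho$ of the arc, and hence in the tube. Its input vanishes at both ends and satisfies $|u|+|\dot u|\le4C_0\varrho$. Doing this for all jumps produces a path $(\gamma,u)$ of $g$ with $\sup|u|\le\delta$.

We verify \eqref{eq:lip}. Let $|u(t)|\ge|u(s)|$ and $u(t)\ne0$, and consider the tube that contains $\gamma(t)$. If $\gamma(s)$ lies outside it, then
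\[|u(t)-u(s)|\le8C_0\varrho,\qquad|\gamma(t)-\gamma(s)|\ge(cR-4C_0)\varrho.\]
This gives \eqref{eq:lip} by the choice of $R$. If $\gamma(s)$ lies inside the tube, then $|t-s|\le3$, and \eqref{eq:noreturn} gives
\[|u(t)-u(s)|\le4C_0\varrho\,|t-s|,\qquad|\gamma(t)-\gamma(s)|\ge(c(H)\ell-C\varrho)\,|t-s|.\]
This gives \eqref{eq:lip} by the choice of $c_1$. Extension and mollification, as in Section~\ref{sec:prelim}, yield $h$.
\end{proof}

Proposition~\ref{prop:connect} follows. Take $H$ and $\eta$ from Proposition~\ref{prop:away} for $\delta/2$. Apply Proposition~\ref{prop:near} with this $H$ and a tolerance at most $\min\{\eta,\delta/2\}$, so small that its map $h_1$ satisfies $\Cone{Gh_1}\le\eta$. Then apply Proposition~\ref{prop:away} to $g=f+Gh_1$, and add the two maps.

\section{Converse Theorems for Barrier Certificates}\label{sec:converse}

We return to a general problem with $S$ bounded. We may assume that $I\ne\emptyset$, since otherwise $\beta=-1$ is a certificate. The next lemma is essentially the known converse theorem~\cite{Ra,Liu,MG}. We include a short proof, whose interpolation between trajectories is similar to that in~\cite{Liu}.

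\begin{lemma}\label{lem:barrier}
If, for some $\varepsilon>0$, no $\varepsilon$-solution leads from $I^\varepsilon$ to $U^\varepsilon$, then there is a barrier certificate.
\end{lemma}

\begin{proof}
Changing $f$ outside a neighborhood of $S$ affects neither the hypothesis nor the conclusion. So let $f$ have a global Lipschitz constant $L\ge1$. Let $V$ be the set reached from $I^\varepsilon$ by $\varepsilon$-solutions. Put $d_V=\dist(\cdot,V)$ and $b=\varepsilon/(2L)$. Then $d_V=0$ on $\cl I$ and $d_V\ge\varepsilon$ on $\cl U$.

Let $0<d_V(x)<b$, and let $y\in V$ with $|y-x|<b$. For $0\le t\le2d_V(x)/\varepsilon$, the curve
\[\varphi_tx+\Bigl(1-\frac{\varepsilon t}{2|y-x|}\Bigr)(y-x)\]
is an $\varepsilon$-solution starting at $y$. Hence $d_V(\varphi_tx)\le d_V(x)-\varepsilon t/2$. It follows that $\nabla d_V\cdot f\le-\varepsilon/2$ almost everywhere on $\{0<d_V<b\}$.

Let $\beta$ be a mollification of $b/2-d_V$ with radius $b/8$. It has the required signs. At a zero of $\beta$, the mollification uses only points with $0<d_V<b$. So there, $\nabla\beta\cdot f\ge\varepsilon/2-Lb/8>0$.
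\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:struct}]
One direction is Property~\ref{prop:sound}. For the other, let the problem be $G$-robustly safe with margin $\delta$. In particular $I^\delta\subseteq S$.

Cut off $f$ and $G$ outside a neighborhood of $S$. Append to $G$ the columns of $\chi\,\Id$, where $\chi$ is smooth, vanishes exactly on $S$, and equals $1$ outside a compact set. Call the result $\tilde G$. No orbit carries a nonzero adjoint solution with $\tilde G^Tp\equiv0$. For orbits contained in $S$ this is the hypothesis, and all other orbits meet $\{\chi\ne0\}$.

Outside a compact set, $f=0$ and $\tilde G$ is constant of rank $n$. Compactness in $(x,p(0))$, with $|p(0)|=1$, therefore gives a uniform lower bound for $\int|\tilde G^Tp|^2$ on time intervals of some fixed length. Multiplying $f$ and $\tilde G$ by a common positive constant changes none of the orbits of $f+\tilde Gh$, and achieves \eqref{eq:gram}.

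Suppose that there is no certificate. By Lemma~\ref{lem:barrier}, for every $\varepsilon>0$ some $\varepsilon$-solution leads from $I^\varepsilon$ to $U^\varepsilon$. For small $\varepsilon$ we can stop it in $U^\varepsilon$ before it leaves $S$. Along a sequence $\varepsilon\to0$, the endpoints converge to points $x_*\in\cl I$ and $y_*\in\cl U$.

Proposition~\ref{prop:connect} gives a map $\tilde h$ with $\Cone{\tilde h}\le\delta$ and an orbit of $f+\tilde G\tilde h$ from $I^\delta$ to $U^\delta$. This orbit, too, enters $U^\delta$ before it leaves $S$. On $S$ it is an orbit of $f+Gh$, where $h$ consists of the first $m$ components of $\tilde h$. This contradicts $G$-robust safety.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Property~\ref{prop:sound} gives (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is immediate. By Theorem~\ref{thm:struct}, it remains to show that (a) implies $G$-robust safety for $G=\Id$.

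If it does not, there are smooth $h_k$ with $\Cone{h_k}\to0$ and orbits of $f+h_k$ from $x_k\in I^{1/k}$ to $y_k\in U^{1/k}$. The set $\cl I$ is compact and disjoint from $\cl U$. So for large $k$ we may take $x_k,y_k\in S$, and $|x_k-y_k|$ is bounded away from zero.

Using bump functions of a fixed radius, we find $C^\infty$ diffeomorphisms $\Psi_k$ with $\Psi_k(x_k)\in I$ and $\Psi_k(y_k)\in U$. They equal the identity outside a fixed compact set and tend to the identity in $C^2$. The push-forward of $f+h_k$ under $\Psi_k$ has an orbit from $I$ to $U$. It tends to $f$ in the $C^1$ norm, and it is $C^\infty$ if $f$ is. This contradicts (a).
\end{proof}

\section{Conclusion}

For a bounded safe set, and initial and unsafe sets with disjoint closures, the vector fields that have a barrier certificate form exactly the $C^1$-interior of the set of safe vector fields. Under linear controllability, the absence of a certificate is witnessed by arbitrarily $C^1$-small errors in the given channels, up to arbitrarily small changes of the initial and unsafe sets.

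The proof uses compactness and gives no explicit relation between the different robustness margins. It also does not cover unbounded safe sets, differential inclusions, or errors that are required to be small in higher derivatives.

\begin{thebibliography}{99}
\bibitem{AS} N.~Alon and J.~H. Spencer. \emph{The Probabilistic Method}, Chapter~5. Wiley, 4th edition, 2016.
\bibitem{ABC} M.-C. Arnaud, C.~Bonatti, and S.~Crovisier. Dynamiques symplectiques g\'en\'eriques. \emph{Ergodic Theory Dynam. Systems}, 25, 2005.
\bibitem{BC} C.~Bonatti and S.~Crovisier. R\'ecurrence et g\'en\'ericit\'e. \emph{Invent. Math.}, 158, 2004.
\bibitem{Cr} S.~Crovisier. Dynamics of $C^1$-diffeomorphisms: global description and prospects for classification. arXiv:1405.0305, 2014.
\bibitem{GY} S.~Gan and D.~Yang. Morse--Smale systems and horseshoes for three dimensional singular flows. arXiv:1302.0946, 2013.
\bibitem{Hay} S.~Hayashi. Connecting invariant manifolds and the solution of the $C^1$ stability and $\Omega$-stability conjectures for flows. \emph{Ann. of Math.}, 145, 1997.
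\bibitem{Lew} D.~R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.}, 63, 1978.
\bibitem{Liu} J.~Liu. Converse barrier functions via Lyapunov functions. \emph{IEEE Trans. Automat. Control}, 67, 2022.
\bibitem{MG} M.~Maghenem and M.~Ghanbarpour. A converse robust-safety theorem for differential inclusions. \emph{ESAIM Control Optim. Calc. Var.}, 31, article 48, 2025.
\bibitem{Ma} J.~N. Mather. Action minimizing invariant measures for positive definite Lagrangian systems. \emph{Math. Z.}, 207, 1991.
\bibitem{PJ} S.~Prajna and A.~Jadbabaie. Safety verification of hybrid systems using barrier certificates. In \emph{Hybrid Systems: Computation and Control}, 2004.
\bibitem{PR} S.~Prajna and A.~Rantzer. On the necessity of barrier certificates. In \emph{Proc. IFAC World Congress}, 2005.
\bibitem{Pugh} C.~C. Pugh. The closing lemma. \emph{Amer. J. Math.}, 89, 1967.
\bibitem{Ra} S.~Ratschan. Converse theorems for safety and barrier certificates. \emph{IEEE Trans. Automat. Control}, 63, 2018. arXiv:1701.03948.
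\bibitem{WS} R.~Wisniewski and C.~Sloth. Converse barrier certificate theorems. \emph{IEEE Trans. Automat. Control}, 61, 2016.
\end{thebibliography}

\end{document}
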